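# A Tight Memory–Visibility Trade-off for Temporal Logic Control on Grids with Sawtooth Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much local sensing can improve on offline control in the model of Svoreňová, Černá and Belta. A deterministic system must satisfy a Linear Temporal Logic formula, while the penalty in each state independently climbs from 0 to 1 in $r$ time units and then resets at random. All results are for large $r$. For systems with bounded degree, bounded weights and a number of states polynomial in $r$, the largest possible improvement is a factor $\Theta(\sqrt{r/\log r})$. On an $N\times N$ grid with the moves of their case study and $N\le r$, a controller with visibility range $v$ and $b=\Omega(\log r)$ bits of memory incurs an average penalty of order at least
$$1/N+r^{-1/3}+(rbv)^{-1/4}.$$
We attain this order when $b$ is at least a fixed multiple of $\log r$, the penalty is averaged per stage, the mission permits loitering in a large square, and the reset probabilities are bounded away from zero. The offline optimum is at least $1/2$. The proofs connect the control problem with time–space trade-offs for sorting.

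## I. Introduction

Temporal logics allow a designer to state what a controlled system must do, and automata-based methods turn such statements into control strategies [3]. When many strategies are correct, one looks for the cheapest. Svoreňová, Černá and Belta [1] studied this problem for a finite deterministic system whose states carry time-varying penalties that can be sensed within a visibility range. They gave an offline strategy and an online receding horizon strategy, and their simulations favor the latter. The journal version [2] proves optimality among strategies that ignore the sensed values and leaves the online strategies as heuristics.

Consider a robot that may loiter between deliveries and wants to stay where the penalty has just been reset. Every such place deteriorates, so the robot must keep finding new ones, and it pays while it searches. A longer-range sensor shortens the search. Memory does too, since one reading predicts when a penalty will next be ready to reset. It is natural to ask what each resource is worth, and where the improvement ends.

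In this paper, we answer these questions up to constant factors, for independent penalties with a long rise time $r$.

- In systems with bounded degree, bounded weights and a number of states polynomial in $r$, sensing improves the offline optimum by a factor $O(\sqrt{r/\log r})$, whatever the formula. Binary trees attain this factor (Theorem 1).
- On an $N\times N$ grid with the moves of [1] and $N\le r$, every strategy with $b\ge\log r$ bits and range $v$ has value $\Omega(1/N+r^{-1/3}+(rbv)^{-1/4})$ (Theorem 2).
- This bound is attained once $b$ exceeds a fixed multiple of $\log r$, provided that every cell is a surveillance state, the mission permits loitering in a large square, and the reset probabilities are bounded away from zero (Theorem 3).

Under the last conditions, memory and visibility matter only through the product $bv$. A robot that sees only its own cell and has order $r^{1/3}$ bits is within a constant factor of one that knows all future penalties. We also obtain the corresponding law for grids on which the robot can wait in place.

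The closest quantitative work that we know is that of Ma and Karaman [4]. They use percolation to relate sensing range to the reward collected by a vehicle drifting through a static random field. Guha, Munagala and Shi [5] give approximation algorithms for restless bandits with partially observed arms. Limits of finite-memory control under partial observation are studied in [6], and the benefit of memory in changing grids is examined experimentally in [7]. We know of no earlier bounds of the above kind for the model of [1].

Two of our tools come from sorting with small memory. The memory lower bound adapts the method of Borodin and Cook [8], refined by Beame [9]: cut a computation into short parts and take a union bound over the memory contents at each cut. The upper bound adapts the approximate pointers of Pagter and Rauhe [10], in the form given by Darwish, Elmasry and Katajainen [11]. In our setting, a probe requires travel, its price is random and can be nearly zero, and the keys expire with time. To price the probes, we use a standard counting argument from percolation [12]. We prove all the versions that we need.

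Sec. II fixes notation and Sec. III states the problem. The results are proved in Sec. IV and discussed in Sec. V. In Sec. VI, we apply them to the delivery robot of [1].

## II. Preliminaries

Logarithms have base 2 unless another base is shown.

**Definition 1.** A weighted transition system (TS) has a finite set $S$ of states labeled with atomic propositions, an initial state $s_{init}$, and transitions with positive integer weights. Every state has an outgoing transition. Two states are *neighbors* if a transition joins them in either direction.

A run is a sequence $s_0s_1\ldots$ that follows transitions. Weights are durations, so stage $n$ takes place at the time $t_n$ equal to the total weight of the first $n$ transitions. For a *visibility range* $v\ge1$, the set $\mathrm{Vis}(s)$ consists of the states reachable from $s$ with total weight at most $v$, including $s$. A finite run *sees* the states that are visible from at least one of its states.

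We use one standard fact about Linear Temporal Logic (LTL) [3]. For a TS and a formula $\phi$, there is a finite product graph with an initial state and accepting states. Its infinite paths from the initial state that visit accepting states infinitely often project onto exactly the runs satisfying $\phi$. Each such path eventually stays in a reachable strongly connected component containing an accepting state (an ASCC).

## III. Problem Formulation

The penalties are those of [1]. They are given by an integer $r$ and a function $p\colon S\to(0,1]$. Each state has an *age* $A_s(t)\in\{0,\dots,r\}$, which is uniformly distributed at time 0. An age below $r$ grows by one in each time unit. Age $r$ stays at $r$ with probability $p(s)$ and otherwise becomes 0. The ages of different states are independent and are not affected by the run. A visit to $s$ at time $t$ incurs the penalty $g(s,t)=A_s(t)/r$. We say that $s$ *drops* at time $t$ if $A_s(t)=0$.

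**Definition 2.** The *reading* at stage $n$ lists the current penalties in $\mathrm{Vis}(s_n)$. A *strategy* chooses the next transition from the run and the readings so far. It is *offline* if it ignores the readings. It is a *$b$-bit strategy* if it has at most $2^b$ modes, and its next transition and next mode are functions of the current state, mode and reading. The value $b=\infty$ imposes no restriction.

The mission is a satisfiable formula $\phi=\varphi\wedge\mathbf{GF}\,\pi_{\rm sur}$, which a strategy must satisfy with probability 1. States labeled $\pi_{\rm sur}$ are *surveillance states*. Let $\sharp_n$ be the number of visits to them in stages $1,\dots,n$, plus one if $s_n$ is not such a state. With $X_n=\sum_{i=0}^n g(s_i,t_i)$, the average penalty per surveillance cycle of a strategy $C$ is
$$V(C)=\limsup_{n\to\infty}E[X_n/\sharp_n].$$
Let $V_{\rm off}$ be its infimum over offline strategies satisfying $\phi$. If every state is a surveillance state, then $\sharp_n=n$ and $V$ is the average penalty per stage. This case is singled out in [1, Sec. V].

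**Definition 3.** An instance is *$(\Delta,W,a)$-bounded*, where $\Delta\ge2$, if each state has at most $\Delta$ neighbors, all weights are at most $W$, and $|S|\le r^a$.

**Definition 4.** The grid $\mathcal G_2$ has $N\times N$ cells, where $2\le N\le r$. As in the case study of [1], horizontal and vertical moves have weight 2 and diagonal moves have weight 3. The grid $\mathcal G_1$ also has a self-loop of weight 1 at each cell. Labels are arbitrary.

Thus the shortest cycle of $\mathcal G_\gamma$ has $\gamma$ transitions, and both grids are $(9,3,2)$-bounded.

**Definition 5.** A mission on a grid *permits loitering* if there exist

- a square $B_0$ of side at least $N/4$ and a cell $s^*\in B_0$,
- a finite run $\sigma_0$ from $s_{init}$ to $s^*$ and a finite run $\sigma_1$ from $s^*$ to $s^*$, each with at most $r^3$ stages,

such that every infinite run $\sigma_0\omega_1\sigma_1\omega_2\sigma_1\ldots$ satisfies $\phi$ whenever the $\omega_i$ are closed walks from $s^*$ inside $B_0$.

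**Problem 1.** Determine the smallest possible order of $V(C)/V_{\rm off}$ over bounded instances. On $\mathcal G_\gamma$, determine the order of the best $V(C)$ among $b$-bit strategies as a function of $N$, $r$, $b$ and $v$.

## IV. Solution

The answer on the grid is expressed by
$$\Phi=N^{-2/\gamma}+r^{-2/(\gamma+4)}+(rbv)^{-1/(\gamma+2)}.\tag{1}$$
The intuition is as follows. To keep its penalty near $x$, the robot must move to a freshly reset cycle about every $xr$ time units. A fraction $x^\gamma$ of the shortest cycles is suitable at any time, so the grid needs $x^{-\gamma}$ cells. Reaching the next cycle takes about $x^{-\gamma/2}$ steps, and locating it takes about $x^{-\gamma}/(bv)$ steps. Each step has constant cost, and the budget per move is $x^2r$. These three constraints give the three terms of (1).

In Secs. IV-A to IV-C, the instance is $(\Delta,W,a)$-bounded and $r$ is sufficiently large. Constants and the threshold on $r$ depend only on $\Delta,W,a$. The arguments are valid with $\gamma=1$ for every TS, and with $\gamma=2$ for a TS without self-loops.

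### A. Probability estimates

**Lemma 1.** For all $s$, $t$ and $0\le i<r$,
$$\frac{1-p(s)}{r+1}\le\Pr(A_s(t)=i)\le\frac1{r+1}.$$
Two drops of the same state are at least $r+1$ time units apart.

*Proof.* For $p=p(s)<1$, the measure $\nu=(1,\dots,1,1/(1-p))$ is invariant. The initial distribution lies between $(1-p)\nu/(r+1)$ and $\nu/(r+1)$, and the dynamics preserves both inequalities. For $p=1$, the probability is either $1/(r+1)$ or 0. The last claim holds because the age must reach $r$ before the next drop. ∎

Fix an integer $\tau$ with $4W\le\tau\le r$, and put $x=\tau/r$. *Slot* $j$ is the time interval $I_j=[j\tau,(j+1)\tau)$. By Lemma 1, a given state drops during a given slot with probability at most $x$.

A transition is a *$j$-shelter* if both of its endpoints drop during $I_j$. This has probability at most $x^\gamma$. A run *hits* slot $j$ if two consecutive stages in $I_j$ form a $j$-shelter.

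**Lemma 2.** A run that does not hit a slot pays at least $\tau x/(16W)$ in that slot.

*Proof.* The last $\lfloor\tau/2\rfloor$ time units of the slot contain at least $\lfloor\tau/(4W)\rfloor\ge\tau/(8W)$ disjoint pairs of consecutive stages. Each pair includes a state that does not drop during the slot. At the visit, its age is at least $\tau/2$, so its penalty is at least $x/2$. ∎

Put $\ell_0=(\log_\Delta r)/20$, and define the constant $\varepsilon>0$ by
$$2^{\Delta+1}\sqrt{3\varepsilon}=\Delta^{-20(a+1)}.$$
A *window* is a time interval of at most $\varepsilon r$ time units. No state drops twice in a window. The next lemma shows that travel is expensive, even with perfect timing.

**Lemma 3.** Fix a window and an integer $\ell\ge\ell_0$. With probability at least $1-1/r$, every finite run within the window that visits exactly $\ell$ distinct states pays at least $\varepsilon\ell/2$.

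*Proof.* Call a state *cheap* if its penalty is below $\varepsilon$ at some time in the window. A cheap state either starts the window with age below $\varepsilon r$ or drops during it. By Lemma 1, this has probability at most $3\varepsilon$, independently for different states.

At most $|S|2^{\Delta\ell}$ sets of $\ell$ states can be the set visited by a finite run. Indeed, such a set is specified by the first state and a breadth-first search that records which neighbors of each processed state belong to it. The probability that at least half of some such set is cheap is at most
$$|S|\,2^{\Delta\ell}\,2^\ell(3\varepsilon)^{\ell/2}\le r^a\,\Delta^{-20(a+1)\ell_0}=1/r.$$
Otherwise, each of these runs visits at least $\ell/2$ states with penalty at least $\varepsilon$. ∎

### B. Offline control

It is convenient to prove lower bounds on
$$U(C)=\liminf_{n\to\infty}E[X_n/n].$$
Stages $0,\dots,n$ include all stages up to time $n$. Hence, if time is divided into intervals of equal length and the expected penalty per time unit is at least $\theta$ in each, then $U(C)\ge\theta$.

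**Lemma 4.** We have $V_{\rm off}\ge1/2$. Every strategy $C$ satisfying $\phi$ has $V(C)\ge U(C)\,V_{\rm off}$.

*Proof.* By Lemma 1, every age stochastically dominates the uniform distribution on $\{0,\dots,r\}$. An offline strategy therefore pays at least $1/2$ per stage in expectation. Since $\sharp_n\le n$, the first claim follows.

Let $\eta$ be the minimum ratio of length to number of surveillance states over the simple cycles of ASCCs. Decomposing an accepting path into simple cycles shows that $\liminf n/\sharp_n\ge\eta$ on every run satisfying $\phi$.

Conversely, following the round construction of [1], repeat an optimal cycle $i$ times in round $i$ and then make a fixed detour through an accepting state. This run satisfies $\phi$ and has $n/\sharp_n\to\eta$. Penalties are at most 1, so $V_{\rm off}\le\eta$.

Finally, $X_n/n\le2$. For $0<\eta'<\eta$, we obtain
$$E[X_n/\sharp_n]\ge\eta'\big(E[X_n/n]-2\Pr(n/\sharp_n<\eta')\big).$$
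The probability tends to zero, so $V(C)\ge\eta\,U(C)\ge V_{\rm off}\,U(C)$. ∎

### C. Lower bounds

We treat the three obstacles separately: the size of the system, the distance between shelters, and the memory. The first two bounds hold even for a controller that knows all future penalties.

**Proposition 1.** If $\Delta|S|x^\gamma\le1/2$, then every strategy has $U(C)=\Omega(x)$.

*Proof.* With probability at least $1/2$, a given slot has no shelter. Apply Lemma 2. ∎

For the second bound, fix an integer $L\ge\ell_0$ and a partition of $S$ into *blocks*. Suppose that, for each block, the states reachable from it by at most $L$ transitions number at most $\beta$ and lie in at most $\chi$ blocks.

**Proposition 2.** If $x\le r^{-1/4}$ and $256\chi^2\Delta\beta x^\gamma\le1$, then every strategy has
$$U(C)=\Omega(\min\{x,\,L/\tau\}).$$

*Proof.* Let $m$ be the least even integer with $m\ge\log(4|S|)$. Since $m=O(\log r)$, any $m$ consecutive slots form a window. Cut the run in this window into consecutive pieces, ending each piece as soon as it has visited $L$ distinct states. The last piece may be incomplete.

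Suppose that there are fewer than $m$ complete pieces and that the run hits at least $m/2$ slots. Record the following data.

1. The blocks containing the first states of the pieces, padded to $m$ entries by repeating the last. A whole piece and the first state of the next piece are reachable from its first state by at most $L$ transitions. There are thus at most $|S|\chi^m$ choices.
2. A set $J$ of $m/2$ slots that are hit. There are at most $2^m$ choices.
3. For each $j\in J$, the piece in which a traversal of a $j$-shelter begins. This map is nondecreasing, so there are at most $4^m$ choices.
4. These shelters. Given the previous data, there are at most $(\Delta\beta)^{m/2}$ choices.

Shelters of different slots in a window have no common state. By independence, the transitions in a fixed record are the required shelters with probability at most $x^{\gamma m/2}$. The probability that this happens for some record is at most
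$$|S|\,(64\chi^2\Delta\beta x^\gamma)^{m/2}\le|S|\,2^{-m}\le1/4.$$

With probability at least $1/2$, no record is realized and the conclusion of Lemma 3 holds for $\ell=L$. Then the run either has $m$ complete pieces and pays at least $m\varepsilon L/2$, or misses at least $m/2$ slots and pays at least $m\tau x/(32W)$. Divide by the length $m\tau$ of the window. ∎

For the third bound, fix an integer $\ell\ge\ell_0$. Suppose that every finite run with at most $\ell$ distinct states sees at most $q$ states.

**Proposition 3.** If $b\ge\log r$, $(a+2)bx\le\varepsilon$ and $16\Delta qx^\gamma\le1$, then every $b$-bit strategy has
$$U(C)=\Omega\big(\min\{x,\,\ell/(b\tau)\}\big).$$

*Proof.* Let $m$ be the least even integer with $m\ge b+\log(4W|S|)$. Then $m\le(a+2)b$, so any $m$ consecutive slots form a window. An *entry configuration* consists of the time, state and mode of the first stage in the window. There are at most $W|S|2^b$ of them.

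Fix an entry configuration and start the strategy from it, whether or not the true run enters in this way. Stop at the end of the window or upon visiting $\ell$ distinct states. List the states seen by this trial run as $u_1,u_2,\ldots$ in order of first sighting, breaking ties by a fixed order. The list has at most $q$ entries.

When a state is listed, reveal its entire age trajectory. Whether $u_k$ exists, and which state it is, depends only on the trajectories of $u_1,\dots,u_{k-1}$. Conditionally on these, the trajectory of $u_k$ has its original distribution.

Suppose that the trial run hits a set $J$ of $m/2$ slots. For each $j\in J$, choose a shelter that witnesses the hit, and record the index $k_j$ of its endpoint that is listed first. If $\gamma=2$, also record which neighbor of $u_{k_j}$ is the other endpoint. Including the choice of $J$, there are at most $2^m(\Delta q)^{m/2}$ records.

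Fix a record and go through the list. Before the trajectory of $u_k$ is revealed, we know whether the record demands that $u_k$ drop during some $I_j$. This is the case if $k=k_j$, or if $k_j<k$ and $u_k$ is the recorded neighbor of $u_{k_j}$. For the record to be realized, exactly $\gamma m/2$ distinct states must each receive one demand and meet it. Each demand is met with conditional probability at most $x$. Hence the trial run hits at least $m/2$ slots with probability at most
$$(4\Delta qx^\gamma)^{m/2}\le2^{-m}.$$

By a union bound, with probability at least $3/4$ this happens for no entry configuration. In particular, it does not happen for the true one, however that configuration depends on the penalties.

With probability at least $1/2$, the conclusion of Lemma 3 holds as well. The true run then either visits $\ell$ distinct states in the window and pays at least $\varepsilon\ell/2$, or coincides with a trial run and misses at least $m/2$ slots. Apply Lemma 2, divide by $m\tau$, and use $m=O(b)$. ∎

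We can now answer the first part of Problem 1.

**Theorem 1.** For fixed $\Delta,W,a$ and all sufficiently large $r$, every strategy satisfying the mission of a $(\Delta,W,a)$-bounded instance has
$$V(C)=\Omega\Big(\sqrt{\tfrac{\log r}{r}}\Big)\,V_{\rm off}.$$
For all sufficiently large $r$, there is a $(4,1,1)$-bounded instance with a strategy that attains this order.

*Proof.* Apply Proposition 2 with $\gamma=1$, singleton blocks, $L=\lceil\ell_0\rceil$ and $\tau=\lceil\sqrt{r\log r}\rceil$. We may take $\chi=\beta=\Delta^{L+1}=O(r^{1/20})$. Then $\chi^2\beta x\to0$, and both $x$ and $L/\tau$ have order $\sqrt{(\log r)/r}$. Lemma 4 gives the lower bound.

For tightness, take a complete binary tree with $n=\Theta(\sqrt{r/\log r})$ states, transitions in both directions, self-loops and unit weights. Let $p\equiv1/2$, let all states be surveillance states and visible from everywhere, and let $\phi=\mathbf{GF}\,\pi_{\rm sur}$.

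Every $\tau=\lceil r/n\rceil$ time units, walk to the state that is currently youngest and wait there. The walk takes $O(\log n)$ steps. By Lemma 1, the minimum age at a fixed time is at least $k$ with probability at most $e^{-kn/(2r+2)}$, so its mean is $O(r/n)$. This state ages by at most $\tau$ before the next walk. Hence
$$V(C)=O\Big(\frac{\log n}{\tau}+\frac1n+\frac\tau r\Big)=O\Big(\sqrt{\tfrac{\log r}{r}}\Big),$$
while $V_{\rm off}\ge1/2$. ∎

On the grid, all three obstacles appear.

**Theorem 2.** There are absolute constants $c>0$ and $r_0$ with the following property. Let $r\ge r_0$ and $\log r\le b\le\infty$. On $\mathcal G_\gamma$, for every $v$, $p$, labeling and mission, each $b$-bit strategy satisfying the mission has
$$V(C)\ge c\,\Phi\,V_{\rm off}\ge c\,\Phi/2.$$

*Proof.* Denote the three terms of (1) by $x_1,x_2,x_3$. By Lemma 4, it suffices to prove $U(C)=\Omega(x_i)$ when $x_i$ is the largest. Take $\tau=\lfloor\delta x_ir\rfloor$ for a sufficiently small absolute constant $\delta>0$. Since $x_i\ge x_2\ge r^{-2/5}$, we have $\tau\ge4W$ and $\delta x_i/2\le x\le\delta x_i$.

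*Case $i=1$.* We have $\Delta|S|x^\gamma\le9\delta^\gamma$, so Proposition 1 applies.

*Case $i=2$.* Let $L=\lceil x_2^{-\gamma/2}\rceil$ and use $L\times L$ squares as blocks, truncated at the boundary. Then $\chi=9$ and $\beta=9L^2$, so $\beta x^\gamma\le36\delta^\gamma$. Proposition 2 applies, and
$$L/\tau\ge x_2^{-\gamma/2-1}/r=x_2.$$

*Case $i=3$.* The inequality $x_3\ge x_2$ is equivalent to $bv\le r^{\gamma/(\gamma+4)}$. Set
$$\ell=\lceil x_3^{-\gamma}/v\rceil=\lceil rbx_3^2\rceil.$$
Since $rx_3^2\ge rx_2^2=r^{\gamma/(\gamma+4)}$, we have $\ell\ge\max\{v,\ell_0\}$.

Each set $\mathrm{Vis}(s)$ lies in a square of side at most $v+1$ centered at $s$. Each newly visited cell is adjacent to an earlier one, so it adds at most $2(v+1)$ cells to the union of these squares. We may therefore take $q=8v\ell\le16x_3^{-\gamma}$, which gives $qx^\gamma\le16\delta^\gamma$. Moreover,
$$(bx_3)^{\gamma+2}\le b^{\gamma+1}/r\le r^{\gamma(\gamma+1)/(\gamma+4)-1}\le1,$$
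so $bx\le\delta$. Proposition 3 applies, and $\ell/(b\tau)\ge x_3$. ∎

### D. Online control

In this section, we construct a strategy on $\mathcal G_\gamma$ that matches Theorem 2. We assume that every cell is a surveillance state, the mission permits loitering, and $p(s)\le\bar p<1$ for all $s$. We also assume $b\ge\kappa\log r$ for a sufficiently large absolute constant $\kappa$, and that $r$ is large in terms of $\bar p$.

The robot maintains a compressed tournament tree over a part of the grid. The tree tells it roughly where the next penalties will reach 1, and so where they are about to drop.

**Parameters.** Let $0<\delta\le1/4$ be an absolute constant, to be fixed in Proposition 4. If $\delta\Phi^{-\gamma/2}<4$, then $\Phi=\Omega(1)$. In that case it suffices to follow $\sigma_0$ and then alternate $\sigma_1$ with a fixed short closed walk in $B_0$.

Otherwise, let $L$ be the largest power of two with $L\le\delta\Phi^{-\gamma/2}$. Let $K=4^D$ be the largest power of four with $K\le\min\{b/4,L\}$. Put
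$$\tau=\Big\lfloor\frac{r}{2L^{2/\gamma}}\Big\rfloor,\qquad x=\frac\tau r,\qquad\lambda=\frac{L}{2^D},\qquad Q=\frac{\lambda^2}{v}+L.$$
By (1), $L\le\delta N$ and $L\le\delta r^{\gamma/(\gamma+4)}$. In particular, $L^{2+2/\gamma}\le\delta^3r$. It follows that
$$\tfrac14L^{-2/\gamma}\le x\le\tfrac12L^{-2/\gamma},\quad\tau\ge\tfrac14r^{3/5},\quad L^2\le4\delta^3\tau,\quad(K+1)\tau\le r,\quad\lambda\ge2.\tag{2}$$
The maximality of $L$ gives $x=O(\Phi)$. The maximality of $K$ gives $\lambda^2\le16L^2/b+4L$. Since $1/(rbv)\le\Phi^{\gamma+2}$ and $1/r\le\Phi^{\gamma/2+2}$, we obtain
$$\frac Q\tau=O\Big(\frac{L^{2+2/\gamma}}{rbv}+\frac{L^{1+2/\gamma}}{r}\Big)=O(\Phi).\tag{3}$$

**Tiles and keys.** Fix an $L\times L$ square $B\subseteq B_0$. Partition it into *tiles*, which are single cells if $\gamma=1$ and horizontal dominoes if $\gamma=2$. The robot can remain in a tile indefinitely.

A tile is *due* in slot $j$ if each of its cells drops during $I_j-r$, and hence reaches age $r$ during $I_j$. Let $j\tau\ge r$. By Lemma 1, each cell drops during $I_j-r$ with probability between $(1-\bar p)x/2$ and $x$. By (2), the expected number of tiles due in slot $j$ therefore lies between
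$$\mu=(1-\bar p)^2/128\quad\text{and}\quad1.\tag{4}$$

Suppose that $t\in I_i$, $t\ge r$ and $i<j\le i+K$. Then
$$s\text{ drops during }I_j-r\iff t+r-A_s(t)\in I_j.\tag{5}$$
Indeed, a drop at $u\in I_j-r$ satisfies $0<t-u<r$ by (2), so $A_s(t)=t-u$. Conversely, the right side implies $A_s(t)<r$, so $s$ dropped at time $t-A_s(t)$.

Group the slots into *epochs* of $K$ slots, and consider the epoch starting with slot $i_0$. For $i_0\le i\le i_0+K$, let $\mathrm{key}_i(e)$ be the slot in $(i,i_0+K]$ in which tile $e$ is due, or $\infty$ if there is none. This slot is unique by Lemma 1. The *$i$-winner* of a square is its tile with the least $\mathrm{key}_i$, where ties are broken by one fixed order of all tiles.

By (5), in slot $i$ the robot can compute both $\mathrm{key}_i$ and $\mathrm{key}_{i+1}$ of any tile whose cells it reads. It can find the winner of a square of side $n$, for either key, by a *scan* of $O(n^2/v+n)$ steps. To do so, it cuts the square into horizontal strips of height at most $2\lfloor v/3\rfloor+1$ and walks along the middle of each, remembering the best tile so far. If $v\ge3$, it sees both cells of each domino in the strip at once. If $v\le2$, it reads them in consecutive steps.

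**The tree.** Divide $B$ recursively into quadrants, down to $K$ leaves of side $\lambda$. A node of height $h$ is a square of side $2^h\lambda$. It stores a *pointer* to one of its aligned subsquares of side $\max\{\lambda/2^h,2\}$. This takes at most $4h$ bits, and a leaf points to itself.

The pointer is *$i$-correct* if its subsquare contains the $i$-winner of the node. A scan of that subsquare then recovers the winner. To *refresh* an inner node for a given key, the robot scans the subsquares of its four children, compares the four winners, and points to the subsquare containing the best. If the children's pointers are correct for that key, so is the new pointer.

In slot $i$, the robot does the following.

1. If $i=i_0$, it refreshes all inner nodes for $\mathrm{key}_i$, in post-order.
2. It scans the root's subsquare. If the $i$-winner has key $i+1$, it records this tile as $e_{i+1}$.
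3. It calls $\mathrm{Update}$ on the root.
4. It goes to the recorded tile $e_j$ with the largest $j\le i-2$, and stays there until the slot ends. If there is no such tile, it uses any tile.

The procedure $\mathrm{Update}(z)$ returns immediately if $z$ is a leaf. Otherwise, it scans the subsquare of $z$ and returns if the $i$-winner does not have key $i+1$. In the remaining case, it calls $\mathrm{Update}$ on the four children and then refreshes $z$ for $\mathrm{key}_{i+1}$. Keys are thus removed one slot before they become unreadable.

**Proposition 4.** For sufficiently small $\delta$, in every epoch starting at time at least $r$ with the robot in $B$, the following hold.

(a) Steps 1–3 and the trip in step 4 finish within their slot.

(b) A tile due in slot $i+1$ is recorded in slot $i$ whenever one exists.

(c) The expected number of steps spent on scans and trips in the epoch is $O(KQ)$.

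*Proof.* Charge each refresh of a node of height $h$ with two scans of each child's subsquare, one for the child's test and one for the refresh. Also charge it with the bounded number of trips inside the node between these operations. The charge is
$$O\big(\lambda^2/(4^hv)+2^h\lambda\big).$$
The charges sum to $O(Q)$ along a root-to-leaf path, and hence to $O(KQ)$ over the whole tree. There are $4^{D-h}$ nodes of height $h$, so the sum over the tree is also $O(4^D\lambda^2)=O(L^2)$. The uncharged work consists of the root scans and the trips from and to the resting tile, and takes $O(Q)$ steps.

Each node is refreshed at most twice in a slot, whatever the readings. The work in a slot therefore takes $O(L^2)$ time, with an absolute constant. By (2), a small enough $\delta$ gives (a). In particular, (5) applies to every reading used.

After step 1, all pointers are $i_0$-correct. Suppose that $\mathrm{Update}(z)$ is called in slot $i$ with all pointers in the subtree of $z$ being $i$-correct. If the test makes it return, no tile of $z$ is due in slot $i+1$. The two keys then agree on $z$, so the subtree is already $(i+1)$-correct. Otherwise, it becomes $(i+1)$-correct by induction on the height. Thus all pointers are $i$-correct in step 2 of each slot $i$, which gives (b).

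Step 3 refreshes only nodes that contain a tile due in slot $i+1$. By (4), these lie on at most one root-to-leaf path in expectation. Step 1 occurs once per epoch. This gives (c). ∎

**Rounds.** The strategy is played in rounds of $r^4$ epochs. During the first $r^3$ epochs of a round, the robot walks to $s^*$ inside $B_0$, executes $\sigma_1$, walks to $B$, and waits in a tile. In the first round, $\sigma_0$ replaces the walk to $s^*$ and the run $\sigma_1$. During the remaining epochs, it performs steps 1–4, starting with no recorded tiles.

**Memory.** The pointers occupy at most
$$\sum_{h=1}^{D}4^{D-h}\cdot4h<2K\le b/2$$
bits. The remaining data are the time modulo the length of a round, the progress along $\sigma_0$ or $\sigma_1$, the state of the current scan, a bounded number of tiles and keys, and the address of the current node. No further recursion stack is needed, because a refresh begins only after all recursive calls have returned. These data take $O(\log r)\le b/2$ bits when $\kappa$ is large enough.

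**Theorem 3.** Fix $\bar p<1$, and let $r$ be sufficiently large. Suppose that on $\mathcal G_\gamma$ every cell is a surveillance state, the mission permits loitering, and $p\le\bar p$. For every $v\ge1$ and $b\ge\kappa\log r$, there is a $b$-bit strategy that satisfies the mission on every run and has $V(C)=O(\Phi)$, with a constant depending only on $\bar p$. Hence the optimal value among $b$-bit strategies is $\Theta(\Phi)$.

*Proof.* The strategy satisfies the mission by Definition 5. In each round, discard the first $r^3+r$ epochs. They make up at most a fraction $2/r$ of the time, and so contribute $O(\Phi)$ per time unit. By Proposition 4 and (3), scans and trips also contribute $O(\Phi)$ per time unit in expectation. It remains to bound the penalty in the resting tile.

Fix a remaining slot $i$ and a time $t\in I_i$. Let $Y$ be the least $k\ge2$ such that some tile is due in slot $i-k$, with $Y=\infty$ if there is none. Put $M=\lfloor r/\tau\rfloor$. For $2\le k\le M$, a given tile is due in at most one of the slots $i-k,\dots,i-2$, and different tiles are independent. By (4),
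$$\Pr(Y>k)\le e^{-\mu(k-1)},\qquad\text{so}\qquad E[\min\{Y,M+1\}]\le2+1/\mu.$$

Let $Z$ be the event that some cell of $B$ has age $r$ throughout $[t-\tau,t]$. By (2), $\Pr(Z)\le L^2\bar p^{\,\tau}\le1/r$ for large $r$.

Suppose that $Y\le M$ and that $Z$ does not occur. By Proposition 4(b), the resting tile is due in slot $i-Y$. Each of its cells had age $r$ at a time $u$ with $\tau<t-u<(Y+1)\tau$. Since $Z$ does not occur, the cell dropped during $(u,t]$. Its penalty at time $t$ is therefore at most $(Y+1)x$.

If $Y>M$, the penalty is at most $1\le(M+1)x$. In all cases, a resting stage at time $t$ costs at most
$$(\min\{Y,M+1\}+1)\,x+\mathbf 1_Z,$$
which has expectation $O(x/\mu+1/r)=O(\Phi)$.

The expected penalty in each round is thus $O(\Phi)$ times its duration. Since $t_n\le3n$ and $\sharp_n=n$, we get $V(C)=O(\Phi)$. Theorem 2 gives the matching lower bound. ∎

## V. Discussion

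The lower bounds place no restriction on computation, so no choice of planning horizon avoids them. The proof of Proposition 3 fixes the entry time, and hence also covers controllers with a free clock. It covers controllers with fresh random bits as well, by conditioning on those bits.

The strategy of Theorem 3 differs from the online strategy of [1] in where it is allowed to go. While tracking the offline cycle, that strategy compares only runs to the next surveillance state of the cycle that are short or make progress at every step. If all cells are surveillance states and the cycle is one horizontal edge, this edge is the only candidate, whatever the horizon.

Some ranges are not settled here. For $b<\log r$, Theorem 2 applies with $b$ replaced by $\log r$, but we have no matching strategy below $\kappa\log r$ bits. The upper bound also leaves open the dependence on $\bar p$ as $\bar p\to1$, and the case of sparse surveillance states. The lower bounds hold in both of these cases.

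## VI. Case study

We return to the robot of [1], which alternates between two stocks, keeps returning to a base and avoids unsafe cells. We count its penalty per stage. Suppose that a square of side at least $N/4$ contains no stock and no unsafe cell. Suppose also that the robot can reach it safely without entering a stock, and can make a safe tour from it that visits the base and enters each stock once, with both routes of at most $r^3$ stages. The mission then permits loitering.

For $r^{1/3}\le N\le r$ and $p\le\bar p<1$, Lemma 4 and Theorems 2 and 3 give the following optimal values.

| Controller | No waiting, as in [1] | Waiting allowed |
|---|---|---|
| Offline | $\Theta(1)$ | $\Theta(1)$ |
| $v=1$, $b=\lceil\kappa\log r\rceil$ | $\Theta((r\log r)^{-1/4})$ | $\Theta((r\log r)^{-1/3})$ |
| Any $v$, unlimited memory | $\Theta(r^{-1/3})$ | $\Theta(r^{-2/5})$ |

For $b\ge\kappa\log r$, the last row is reached up to a constant factor exactly when $bv=\Omega(r^{1/3})$ without waiting, and when $bv=\Omega(r^{1/5})$ with waiting.

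In particular, consider a receding horizon controller on $\mathcal G_2$ that has a fixed visibility range and plans from its current reading and $O(\log r)$ bits of state. Its value exceeds the optimum for the same sensor by a factor $\Omega(r^{1/12}/(\log r)^{1/4})$, however far ahead it plans. These statements are asymptotic and make no numerical prediction for the value $r=5$ simulated in [1].

## References

[1] M. Svoreňová, I. Černá and C. Belta, "Optimal receding horizon control for finite deterministic systems with temporal logic constraints," arXiv:1303.3533, 2013.

[2] M. Svoreňová, I. Černá and C. Belta, "Optimal temporal logic control for deterministic transition systems with probabilistic penalties," *IEEE Transactions on Automatic Control*, vol. 60, no. 6, 2015.

[3] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[4] F. Ma and S. Karaman, "On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle," arXiv:1704.02075, 2017.

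[5] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *Journal of the ACM*, vol. 58, no. 1, 2010.

[6] E. Kutay, A. Eryilmaz and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[7] O. Madani, J. B. Burns, R. Eghbali and T. L. Dean, "When remembering and planning are worth it: Navigating under change," arXiv:2602.15274, 2026.

[8] A. Borodin and S. Cook, "A time-space tradeoff for sorting on a general sequential model of computation," *SIAM Journal on Computing*, vol. 11, no. 2, 1982.

[9] P. Beame, "A general sequential time-space tradeoff for finding unique elements," *SIAM Journal on Computing*, vol. 20, no. 2, 1991.

[10] J. Pagter and T. Rauhe, "Optimal time-space trade-offs for sorting," in *Proc. FOCS*, 1998.

[11] O. Darwish, A. Elmasry and J. Katajainen, "Memory-adjustable navigation piles with applications to sorting and convex hulls," arXiv:1510.07185, 2015.

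[12] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.
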